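# Nearly Deterministic Fair Learning with Robust Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

The randomized Fair Bayes Optimal Classifier is exactly fair, nearly deterministic, and has accuracy that is robust to adversarial distribution shift. Its individual decisions are not robust. We ask whether exact fairness, near-determinism and robust decisions can hold together. Without shared randomness they cannot: every accurate continuous learner randomizes on a constant fraction of the domain. Our central result is that with a public seed they can. For any $k$ overlapping groups, we convert any randomized classifier into one that randomizes on at most $3k$ points. The conversion preserves every group's selection rate exactly, and every individual's acceptance probability in expectation. It is Lipschitz in the classifier and the distribution, with a constant that is polynomial in $k$ and independent of the domain and of all masses. In contrast, conversions that use the $k$ randomized points promised by linear programming need an exponentially large constant. The underlying theorem is a Lipschitz version of Carathéodory rounding for arbitrary bounded integer constraints.

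## 1. Introduction

Group fairness often requires randomization, and randomization makes decisions about individuals arbitrary. Agarwal & Deshpande (2022) characterized the randomized Fair Bayes Optimal Classifier (BOC). The manuscript *Optimal Fair Learning Robust to Adversarial Distribution Shift* (Anonymous, n.d.), which we call OFL, argues that this classifier resolves the tension. For two groups it randomizes on a single point, and yet its accuracy is Lipschitz under adversarial shift.

Accuracy, however, says little about who is accepted. A tiny corruption of the data can reverse every decision of the Fair BOC while barely changing its accuracy. The usual remedy is to smooth the classifier, but a smoothed classifier may toss a coin for everyone. Rounding it back restores near-determinism and may destroy robustness again.

OFL observes that the optimal classifier need not move continuously within the set of nearly deterministic classifiers. We study whether any fair learner can move robustly within that set.

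### 1.1. Overview of Our Results

We first identify two obstacles.

- Claim 1 shows that an accurate, continuous learner without a seed must randomize on a constant fraction of the domain.
- Claim 2 shows that, even with a seed, rounding to $k+t$ randomized points while preserving $k$ selection rates can amplify a perturbation by $2^{\Omega(k/(t+1))}$, up to constants.

Our main results overcome both.

- Theorem 1 gives an unbiased rounding that preserves any $k$ bounded integer linear constraints exactly and leaves at most $3k$ fractional coordinates. Its Lipschitz constant is polynomial in $k$ and independent of the number of coordinates.
- Theorem 2 deduces that every robust fair learner can be made nearly deterministic, for arbitrary overlapping groups. Its selection rates and expected accuracy do not change.
- Corollary 1 treats the setting of OFL. Under exact Demographic Parity with expected excess error $\epsilon$, the best Lipschitz constant for decisions is $\Theta(1/\epsilon)$, and three randomized points per group suffice.

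Appendix B covers Equal Opportunity, Predictive Equality and Equalized Odds when scores lie on a grid.

### 1.2. Geometric Intuition Behind our Results

The classifiers with given selection rates form a slice of the hypercube. A vertex of the slice has at most $k$ fractional coordinates, and these must absorb every small change in the input. When groups overlap, they may form an exponentially ill-conditioned basis. We therefore keep a few more fractional coordinates, chosen to be well conditioned.

A second difficulty is that rounding takes many steps, and Lipschitz constants multiply. We avoid this by making almost every choice *locally constant*. Under a perturbation of size $\delta$, a choice that affects mass $M$ changes with probability about $\delta/M$. Until some choice changes, the perturbation is carried along in a $k$-dimensional error vector without being amplified. The costs of successive steps then add.

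## 2. Problem Formulation

Let $\mathcal X$ be a finite domain whose points include the protected attributes, and fix $k$ groups $G\subseteq\mathcal X$, which may overlap. For a distribution $\mathcal P$ on $\mathcal X\times\{0,1\}$, write $\mathcal P(x)$ for the mass of $x$ and $\mathcal S(x)=\Pr[Y=1\mid x]$ for its score.

A classifier is a map $f:\mathcal X\to[0,1]$. It *randomizes on* $x$ if $0<f(x)<1$. Its selection rates are $\mathrm r_G(f,\mathcal P)=\mathbb E[f(x)\mid x\in G]$. It satisfies Demographic Parity (DP) if every group of positive mass has the overall rate $\mathrm r_{\mathcal X}$.

**Definition 1 (Robust Decisions).** Let $\mathrm{Churn}_{\mathcal P}(f,f')=\sum_x\mathcal P(x)|f(x)-f'(x)|$. A learner maps $\mathcal P$ and a random seed to a classifier $f_{\mathcal P}$. It is *$K$-robust* if, for all $\mathcal P,\mathcal P'$ and with the same seed in both runs,
$$\mathbb E\,\mathrm{Churn}_{\mathcal P}(f_{\mathcal P},f_{\mathcal P'})\le K\cdot TV(\mathcal P,\mathcal P').$$

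The seed is drawn once, and the shift does not depend on it. Fairness and near-determinism must hold with probability one over the seed.

**Example 1.** If all scores equal $\frac12+\alpha$, the Fair BOC accepts everyone. If all equal $\frac12-\alpha$, it rejects everyone. The distance is $2\alpha$ and the churn is 1.

**Definition 2 (Conversion).** A conversion maps $(\mathcal P,f)$ and a seed to a classifier $\tilde f$ with the same $k$ selection rates on $\mathcal P$. It has *stretch* $K$ if, for all inputs $(\mathcal P,f)$ and $(\mathcal P',f')$,
$$\mathbb E\,\mathrm{Churn}_{\mathcal P}(\tilde f,\tilde f')\le K\big(TV(\mathcal P,\mathcal P')+\mathrm{Churn}_{\mathcal P}(f,f')\big).$$

### 2.1. Rounding under Linear Constraints

Fix an integer $Q\ge1$ and items $i\in[n]$ with *columns* $a_i\in\{-Q,\dots,Q\}^k$. A *state* $z$ gives each item an accepted mass $u_i\ge0$ and a rejected mass $v_i\ge0$. The item's *mass*, *rate* and *slack* are
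$$p_i=u_i+v_i,\qquad f_i=u_i/p_i,\qquad s_i=\min(u_i,v_i),$$
where $0/0=0$. The item is *fractional* if $s_i>0$. A *move* $y$, with $y_i\in[-u_i,v_i]$, leads to the state $(u+y,v-y)$.

**Definition 3 (Rounding).** A rounding maps a state $z$ and a seed to a state $\mathcal R(z)$, by a move with $\mathbb Ey=0$ and $\sum_iy_ia_i=0$ almost surely. It has stretch $K$ if $\mathbb E\|\mathcal R(z)-\mathcal R(z')\|_1\le K\|z-z'\|_1$ for all $z,z'$.

Roundings with independent seeds compose, and their stretches multiply. To bound the stretch, it suffices to bound $\mathbb E\|y-y'\|_1$ for *elementary transitions*. In these, only one item $j$ changes, by $\delta=|u_j-u_j'|+|v_j-v_j'|$. Its mass and slack then change by at most $\delta$.

We repeatedly use two inequalities:
$$\mathbb E|y_i|\le2s_i\quad\text{for every mean-zero move},\tag{1}$$
$$\max(p_j,p_j')\,|f_j-f_j'|\le\delta.\tag{2}$$
For (1), the positive and negative parts of $y_i$ have equal means. For (2), use $p(f-f')=(u-u')(1-f')-(v-v')f'$ and symmetry.

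We also use the following theorem on a single cardinality constraint.

**Fact 1** (Cesari & Colomboni, 2026, Corollary 1.5, building on Anari et al., 2026). *Using one seed, every $q\in[0,1]^n$ can be assigned a random set $B(q)\subseteq[n]$ of size $\lfloor\|q\|_1\rfloor$ or $\lceil\|q\|_1\rceil$, such that $\Pr[i\in B(q)]=q_i$ and $\mathbb E|B(q)\triangle B(q')|\le12\|q-q'\|_1$.*

## 3. Robustness of Decisions to Adversarial Distribution Shift

### 3.1. Non-Robustness without a Seed, and near Vertices

**Claim 1 (A Seed Is Necessary).** *Let $\mathcal X=[n]\times\{A,D\}$, with groups $A$ and $D$. Suppose a seedless learner is continuous on distributions with uniform marginal, and always randomizes on at most $m$ points. Then on some distribution its accuracy is at most $\frac12$, while a deterministic DP-fair classifier has accuracy at least $1-\frac{2m+1}{2n}$.*

*Proof.* Take $t\in\mathbb R^{2m+2}$ with $\|t\|_1=n$. Cut $[0,n]$ into consecutive intervals with lengths $|t_i|$ and signs $\operatorname{sign}(t_i)$. Let $c_x(t)$ be the integral of the sign over $[x-1,x]$. The map $c$ is continuous and odd, and all but at most $2m+1$ of its coordinates are $\pm1$.

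Let $\mathcal P_t$ have uniform marginal and score $(1+c_x(t))/2$ at both $(x,A)$ and $(x,D)$. Thresholding the score at $\frac12$ is DP-fair and has the stated accuracy.

The learner's outputs lie in the $m$-skeleton of the cube. This is an $m$-dimensional polyhedron, so it embeds in $\mathbb R^{2m+1}$. The parameter $t$ ranges over a $(2m+1)$-sphere. By the Borsuk–Ulam theorem, the learner outputs the same classifier on some $\mathcal P_t$ and $\mathcal P_{-t}$. These distributions have opposite labels, so the two accuracies sum to 1. □

**Claim 2 (Extra Randomized Points Are Necessary).** *For $k\ge3$ and $t\ge0$, let $b=\big\lfloor\frac{\lfloor k/3\rfloor-1}{4t+6}\big\rfloor$. There are $k$ groups for which every conversion that randomizes on at most $k+t$ points has stretch $K\ge2^b/8-1/2$.*

*Proof.* Assume $b\ge1$, and put $\Lambda=2^b$ and $m=\lfloor k/3\rfloor$. For $0\le r<m$, take groups $\alpha_r,\beta_r,\gamma_r$ with weights $2^r,2^r,-2^r$. Give any remaining groups weight 0. Call the weight vector $\varphi$.

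Create $k-1$ *heavy* points, with memberships $\{\alpha_r,\gamma_r\}$ and $\{\beta_r,\gamma_r\}$ for $r<m$, memberships $\{\alpha_r,\beta_r,\gamma_{r+1}\}$ for $r<m-1$, and a singleton for each remaining group. The vectors orthogonal to all their membership vectors are exactly the multiples of $\varphi$. Hence these membership vectors are independent.

Create *light* points $j=0,\dots,2t+3$, where $j$ belongs only to $\alpha_{2bj}$ and has mass $\mu\Lambda^{-j}$. The heavy points share the remaining mass equally. Call this distribution $\mathcal P$, and let $f\equiv\frac12$. By independence, the moves of the heavy points are a fixed linear function of those of the light points. So for small $\mu$, every heavy point stays randomized. More than half of the light points must therefore become deterministic.

Obtain $\mathcal P_j$ by transferring the mass of the light points after $j$ to heavy points, so that $TV(\mathcal P,\mathcal P_j)\le2\mu\Lambda^{-j-1}$. Let $\tilde f$ and $\tilde f_j$ be the outputs on $\mathcal P$ and $\mathcal P_j$. Combining the constraints on $\mathcal P_j$ with weights $\varphi$ gives
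$$\sum_{i\le j}\Lambda^i\big(\tilde f_j(i)-\tfrac12\big)=0,$$
so $|\tilde f_j(j)-\frac12|\le1/\Lambda$. The stretch bound gives $\mathbb E|\tilde f(j)-\tilde f_j(j)|\le2K/\Lambda$. Thus $\tilde f(j)\in\{0,1\}$ with probability at most $(4K+2)/\Lambda$. For some $j$ this probability is at least $\frac12$. □

### 3.2. Robustness with $3k$ Randomized Points

We round in three stages. Lemma 2 removes the dependence on $n$. Lemma 4 leaves few fractional items at each scale of slack. Lemma 6 leaves $3k$ in total.

Below, "poly" denotes a quantity bounded by a fixed polynomial in $k$ and $Q$, and also in $\log N$ or $\nu$ where these parameters appear. Each random step has its own independent part of the seed, indexed by its position in the procedure. The letter $\theta$ denotes a fresh uniform variable on $[0,1]$.

**Lemma 1 (Stable Choices).** *Let $0<\eta\le\frac12$.*

1. *Grid. The number $[x]_g=g\lfloor x/g+\theta\rfloor$ has mean $x$ and error less than $g$. Also $\Pr\big[[x]_g\ne[x']_g\big]\le|x-x'|/g$.*
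2. *Scale. Fix a base $\beta>1$, by default 2. Let $\langle x\rangle$ be the least element of $\beta^{\theta+\mathbb Z}$ that is at least $x$, and let $\langle0\rangle=0$. Then $\max(x,x')\Pr[\langle x\rangle\ne\langle x'\rangle]=O(|x-x'|)$.*
3. *Snap. For a fractional item, put $m=\min(f,1-f)$, $g=2^{\lfloor\log_2(\eta m)-\theta\rfloor}$ and $\hat f=[f]_g$. Replacing $f$ by $\hat f$ is a mean-zero move of size at most $\eta s$, and $pg>\eta s/4$. If the item changes by $\delta$, then $\max(s,s')\Pr[\hat f\ne\hat f']=O(\delta/\eta)$.*
4. *Halve. Given a set $I$ with $|I|\ge16/\eta^2$ and vectors with $\|\phi_i\|_2\le1$, one can draw signs $\sigma$, with the same law as $-\sigma$, such that*
$$\Big|\sum_{i\in I}\sigma_i\Big|\le\eta|I|,\qquad\Big\|\sum_{i\in I}\sigma_i\phi_i\Big\|_2\le\eta|I|.$$
*Changing one vector by $\rho$ changes the signs with probability $O(\rho/(\eta|I|))$. Adding or removing one item changes the other signs with probability $O(1/(\eta|I|))$.*

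*Proof.* Part 1 is immediate. In part 2, the probability is at most $\min(1,|\log_\beta(x/x')|)$.

In part 3, $g\in(\eta m/4,\eta m]$. The same two estimates bound the probability by $O(|f-f'|/(\eta\max(m,m')))$. Now use $s=pm$ and (2).

For part 4, run independent trials. Each draws uniform signs for all of $[n]$ and a uniform threshold in $[\eta/2,\eta]$. Accept the first trial in which $\|\sum_I\sigma_i(1,\phi_i)\|_2/|I|$ is at most the threshold. This statistic has second moment at most $2/|I|$, so each trial succeeds with probability at least $\frac12$. The two kinds of change alter the statistic by at most $\rho/|I|$ and $3/|I|$, respectively. The random threshold then gives the stated bounds. □

**Lemma 2 (Equal Columns).** *If all columns are equal, there is a rounding with stretch $O(1)$ that leaves at most 104 fractional items.*

This extends Fact 1 to unequal and varying masses. Its proof is in Appendix A.1.

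The next lemma extracts a well-conditioned set of items. Put $\Delta=(Q\sqrt k)^k$. The parallelepiped spanned by any nonempty independent set of vectors in $\{-Q,\dots,Q\}^k$ has volume in $[1,\Delta]$, by integrality of the Gram determinant and Hadamard's inequality. Set
$$J=k(1+\log_2\Delta),\qquad\kappa=\frac1{24k^4J}.$$

**Lemma 3 (Well-Conditioned Core).** *Given a nonempty set $I$ of items, one can draw a set $C\subseteq I$ with $|C|\ge|I|/2$, and linear coordinates $b_i$ for the columns $a_i$, $i\in C$, such that*
$$\|b_i\|_2\le1,\qquad\frac1{|C|}\sum_{i\in C}b_ib_i^\top\succeq\kappa\,\mathrm{Id}.$$
*Adding an item $j$ to $I$ changes the coordinate system or $C\setminus\{j\}$ with probability at most $\mathrm{poly}/|I|$.*

*Proof.* Start with $V=\{-Q,\dots,Q\}^k$ and repeat the following steps, breaking ties by fixed rules.

1. Choose a basis $B\subseteq V$ of $\operatorname{span}V$ with maximum volume. For $a\in V$, let $b(a)$ be its coordinate vector in $B$, divided by $\sqrt k$. If $V=\{0\}$, stop.
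2. Let $M=|I|^{-1}\sum_{i\in I:\,a_i\in V}b(a_i)b(a_i)^\top$. Round its entries symmetrically on a grid of mesh $\kappa/k$. The result $\hat M$ satisfies $\|\hat M-M\|\le\kappa$.
3. If $\hat M\succeq2\kappa\,\mathrm{Id}$, stop. Otherwise let $\xi$ be a unit eigenvector for its least eigenvalue, and keep only those $a\in V$ with $|\langle b(a),\xi\rangle|\le1/(2k^2)$.

Output $C=\{i\in I:a_i\in V\}$ and $b_i=b(a_i)$. Maximality of $B$ gives $\|b_i\|_2\le1$, and the stopping rule gives the matrix inequality.

Each restriction of $V$ lowers its rank or at least halves its maximum volume. To see this, let $E$ be the coordinate matrix in $B$ of a surviving basis of the same rank. Every minor of $E$ is at most 1 in absolute value, by maximality of $B$. Hence $\|E^{-1}\|\le k/|\det E|$. Also $\|E^\top\xi\|_2\le1/(2k)$. Since $\|\xi\|_2=1$, we get $|\det E|\le\frac12$.

There are therefore at most $J$ restrictions. At each one $\xi^\top M\xi<3\kappa$, so at most $12\kappa k^4|I|=|I|/(2J)$ items are lost.

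Finally, adding $j$ changes each entry of $M$ by at most $2/|I|$. By Lemma 1, all the matrices $\hat M$ stay the same except with probability $\mathrm{poly}/|I|$. They determine $V$ and $B$. □

Call a state *$\nu$-thin* if every interval $(x/2,x]$ contains the slacks of at most $\nu$ items.

**Lemma 4 (Thinning).** *On states with at most $N\ge2$ fractional items, there is a rounding with stretch $\mathrm{poly}$ whose output is always $\mathrm{poly}$-thin.*

*Proof.* Any two such states are joined by elementary transitions through states with at most $2N$ fractional items. We replace $N$ by $2N$ and consider only elementary transitions. Set
$$\ell=\lceil2\log_2N\rceil,\qquad\eta=\frac{\kappa}{1000\,\ell},\qquad N_0=\lceil16/\eta^2\rceil.$$

**Construction:** Put the fractional items into buckets according to $h=\langle s_i\rangle$. Treat each bucket $I$ separately. Its slacks lie in $(h/2,h]$. While $|I|>N_0$, remove from $I$ a core given by Lemma 3. This produces at most $\ell$ cores. The leftover items do not move.

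For a core $C$, put $U_0=C$. While $|U_t|>N_0$, apply Halve to $U_t$ with the matrices $b_ib_i^\top$, viewed as vectors. The positive signs form the *layer* $H_t$, and the negative signs form $U_{t+1}$. When the loop ends, at $t=T$, put $H_T=U_T$. Define $M_t=h\sum_{i\in H_t}b_ib_i^\top$.

Process the layers in order. Let $e_t=\sum y_ib_i$, summed over the layers before $H_t$, and let $\lambda_t=M_t^{-1}e_t$. For $t<T$, perform three steps.

1. *Tilt.* Round the coordinates of $\lambda_t$ on a grid of mesh $\eta/k$, obtaining $\hat\lambda_t$. Move each $i\in H_t$ by $-h\langle b_i,\hat\lambda_t\rangle$.
2. *Snap* each item of $H_t$.
3. *Double.* Put $W_0=H_t$. For $r=0,1,\dots$, while $|W_r|>N_0$, do the following. Let $d_i$ be the move that takes the rate of $i$ to the nearer of 0 and 1, with ties going to 0. Apply Halve to $W_r$ with the vectors $d_ib_i/(2^{r+1}h)$. Move each $i\in W_r$ by $\sigma_id_i$, and put $W_{r+1}=\{i\in W_r:\sigma_i=-1\}$.

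Finally, move each $i\in H_T$ by $-h\langle b_i,\lambda_T\rangle$. This makes $\sum_Cy_ib_i=0$, and hence $\sum_Cy_ia_i=0$.

**Feasibility:** Each halving splits its set in proportions within $(1\pm\eta)/2$. So each halving loop has at most $\ell$ rounds, and $|H_t|\le6|H_{t+1}|$. With $n_t=2^{-t}|C|$, we also have
$$|U_t|=\Theta(n_t),\qquad|H_t|=\Theta(n_t),\qquad|H_t|/2\le2^r|W_r|\le2|H_t|.\tag{3}$$
Passing from $U_t$ to either part changes the average of $b_ib_i^\top$ by at most $3\eta$. Since $3\eta\ell\le\kappa/2$,
$$\tfrac\kappa2h|H_t|\,\mathrm{Id}\preceq M_t\preceq h|H_t|\,\mathrm{Id}.\tag{4}$$

We show by induction that $\|\lambda_t\|_2\le\frac18$, starting from $\lambda_0=0$. Under this bound, the tilt leaves slacks in $[h/4,5h/4]$. Snapping moves each item by at most $2\eta h$ and leaves slacks at most $2h$.

In a doubling round, $|d_i|$ equals the current slack, so both signs are feasible. A positive sign makes the slack zero, and a negative sign at most doubles it. Slacks in $W_r$ are thus at most $2^{r+1}h$, as Halve requires. By (3), a round moves total mass at most $4h|H_t|$ and adds at most $4\eta h|H_t|$ to the norm of the error vector. Therefore
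$$\|e_{t+1}\|_2\le\|M_t(\lambda_t-\hat\lambda_t)\|_2+2\eta h|H_t|+4\ell\eta h|H_t|\le7\ell\eta h|H_t|.$$
By (4), $\|\lambda_{t+1}\|_2\le84\ell\eta/\kappa<\frac18$. This completes the induction. It also shows that, with probability one,
$$\sum_{i\in U_t}|y_i|\le5\ell h|U_t|.\tag{5}$$

**Unbiasedness:** Condition on the buckets, cores and layers, none of which depends on the moves. Snapping and doubling have conditional mean zero. If $\mathbb Ee_t=0$, then $\mathbb E\hat\lambda_t=\mathbb E\lambda_t=0$. Every move in layer $t$ then has mean zero, and $\mathbb Ee_{t+1}=0$.

**Thinness:** Each layer leaves at most $N_0$ fractional items, so each bucket leaves at most $(\ell+1)^2N_0$. After snapping, a rate is a multiple of its mesh $g$. Doubling preserves this, because $1/g$ is an integer. Hence all positive final slacks from the bucket lie in $[\eta h/16,\,4Nh]$. Only $O(\log(N/\eta))$ buckets can contribute to one interval $(x/2,x]$.

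**Stretch:** Let item $j$ change by $\delta$. For a bucket of scale $h$ there are two cases.

- (a) Item $j$ lies in the bucket in exactly one run. Put $\rho=1$.
- (b) Item $j$ lies in the bucket in both runs. Put $\rho=\delta/h$.

We show that the moves in the bucket differ by at most $\mathrm{poly}\cdot\rho h$ in expectation. This suffices, because case (a) has probability $O(\delta/\max(s_j,s_j'))$ and involves at most two buckets, each with $h\le2\max(s_j,s_j')$.

First consider the cores. In case (b) they are identical. In case (a), a step with current set $I$ is the first to differ, other than by the presence of $j$, with conditional probability at most $\mathrm{poly}/|I|$. This includes the loop test, which can differ only if $|I|\le N_0+1$. The earlier cores then receive identical moves. By (1), the items of $I$ move at most $2h|I|$ in expectation in each run. These events contribute $\mathrm{poly}\cdot h$ in total.

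We may therefore assume that the cores agree apart from $j$, and consider the core containing $j$. Its *decisions* are the loop tests, the signs drawn by Halve, and the vectors $\hat\lambda_t$. Order them by layer, with the test and split of $U_t$ at the start of layer $t$. As long as all decisions agree, every item other than $j$ moves identically, except in the final layer. By (5), a first disagreement in layer $t$ costs $O(\ell hn_t)$ on the items of $U_t$.

Let $D=|y_j-y_j'|$ if $j$ lies in a non-final layer and all decisions agree to the end of that layer. Let $D=0$ otherwise. We claim that
$$\mathbb ED\le\mathrm{poly}\cdot\rho h.\tag{6}$$
In case (a) this follows from (1). In case (b) the two tilts of $j$ are equal, so its snapped rates differ with probability $O(\rho/\eta)$. If they differ, its remaining expected move is $O(h)$ in each run, by (1). If they agree, its rates stay equal while the decisions agree. Since $y_j$ is $p_j$ times the final rate, minus $u_j$, we then have $D\le2\delta$. This proves (6).

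We now check that each decision in layer $t$ is the first to differ with probability at most $\mathrm{poly}\cdot\rho/n_t$.

- *The test and split of $U_t$.* These differ only in case (a). The test can differ only if $|U_t|\le N_0+1$, and Lemma 1 handles the split.
- *The vector $\hat\lambda_t$.* If the earlier decisions agree, then $\|e_t-e_t'\|_2\le D$ and $\|M_t-M_t'\|\le\rho h$. By (4),
$$\|\lambda_t-\lambda_t'\|_2\le\mathrm{poly}\cdot\frac{D+\rho h}{hn_t}.\tag{7}$$
Now apply (6) and the grid bound.
- *Doubling round $r$.* In case (a), a first disagreement requires $j\in W_r$, which has probability at most $2^{-r}$. Given this, the test or the signs differ with probability at most $\mathrm{poly}/|W_r|$. By (3), the product is $\mathrm{poly}/n_t$. In case (b) with different snapped rates, the same bound applies, multiplied by the probability $O(\rho/\eta)$ of that event. With equal snapped rates, the vector of $j$ changes by at most $\delta/(2^{r+1}h)$, and Lemma 1 with (3) gives the bound.

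There are $\mathrm{poly}$ decisions, and each contributes $\mathrm{poly}\cdot\rho h$. If none differs, the final layer contributes at most $\mathrm{poly}\cdot(D+\rho h)$, by (7). Adding (6) completes the proof. □

For the last stage, put $L=2k^2Q^2$. A column is *spanned* by a set $F$ of items if it equals $\sum_{r\in F}c_ra_r$ with $\sum_r|c_r|\le L$. A list is *sparse* if no member is spanned by its predecessors. Deleting members preserves sparsity.

**Lemma 5 (Sparse Lists Are Short).** *A sparse list has at most $3k/2$ members.*

*Proof.* For a prefix $F$, consider the bases of $\operatorname{span}F$ chosen from its columns. Let $\Phi(F)$ be the largest index, in $\mathbb Z^k\cap\operatorname{span}F$, of the lattice generated by such a basis. Then $1\le\Phi(F)\le\Delta=(kQ^2)^{k/2}$.

At most $k$ members increase the rank. They do not decrease $\Phi$: after the best basis is extended by the new column, the old quotient group injects into the new one.

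Every other member has a coefficient of absolute value greater than $L/k=2kQ^2$ in the best basis. Exchanging it into that basis multiplies the index by more than $2kQ^2$. This can happen at most $k/2$ times. □

**Lemma 6 (From Thin to $3k$).** *On $\nu$-thin states, there is a rounding with stretch $\mathrm{poly}$ that leaves at most $3k$ fractional items.*

*Proof.* As before, replace $\nu$ by $2\nu$ and consider elementary transitions. Put $\eta=1/(8L\nu)$.

**Construction:** Give each fractional item a *label* consisting of its scale $h_i=\langle s_i\rangle$, its snapped rate $\hat f_i$, and its rounded mass $\hat p_i=[p_i]_{\eta h_i}$. Other items have an empty label and scale 0, and do not move. Order the fractional items by decreasing scale, with ties broken by index. Thinness gives, for each scale $h$,
$$\sum_{i:\,h_i\le h}h_i\le2\nu h.\tag{8}$$

Scan the items in order. Make an item an *anchor* if it is not spanned by the earlier anchors. For each non-anchor, fix a representation $a_i=\sum_rc_{ir}a_r$ by earlier anchors, with $\sum_r|c_{ir}|\le L$. All representations in this proof are chosen by a fixed rule.

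Give each non-anchor the *nominal* mass $\hat p_i$ and rate $\hat f_i$. Since $p_i>h_i$, we have $\hat p_i/p_i\in[1-\eta,1+\eta]$, so the nominal slack is at most $2h_i$. Starting from an empty list $F$, give each non-anchor $i$ a *turn*, in order. During its turn, repeat the following on the nominal state while $i$ is fractional.

1. If $i$ is not spanned by $F$, append it to $F$ and end the turn.
2. Otherwise write $a_i=\sum_{r\in F}c_ra_r$ with $\sum|c_r|\le L$. Consider the line whose direction is $+1$ on $i$ and $-c_r$ on each $r\in F$. Move to one of the two ends of its feasible segment, with probabilities that give mean zero. Delete from $F$ all items that are no longer fractional.

Call step 2 a *pivot*. The list stays sparse. Each pivot finishes $i$ or shortens $F$, so a turn has at most $3k$ pivots.

Let $X_i$ be the final nominal rate, and let $\hat y_i=\hat p_i(X_i-\hat f_i)$ be the nominal move. The actual moves are
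$$y_i=p_i(X_i-f_i)\ \text{ for non-anchors},\qquad y_r=-\sum_ic_{ir}(y_i-\hat y_i)\ \text{ for anchors}.$$

**Correctness:** Pivots preserve the constraints, so $\sum\hat y_ia_i=0$. The anchor moves then give $\sum y_ia_i=0$. For non-anchors,
$$|y_i-\hat y_i|=\big|(p_i-\hat p_i)(X_i-\hat f_i)+p_i(\hat f_i-f_i)\big|\le2\eta h_i.\tag{9}$$
By (8), each anchor has $|y_r|\le4\eta L\nu h_r=h_r/2<s_r$, so its move is feasible.

Given the labels, $X_i$ has mean $\hat f_i$. Given the scales, which determine the $c_{ir}$, both $y_i$ and $\hat y_i$ therefore have mean zero. So all moves have mean zero. Every remaining fractional item is an anchor or belongs to $F$. By Lemma 5, there are at most $3k$ of them.

**Stretch:** Let item $j$ change by $\delta$, and condition on all labels. If the two labels of $j$ agree, the nominal runs coincide. Only $y_j$ and the anchor moves can differ, by at most $2(L+1)\delta$ in total.

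Suppose the labels differ, and put $h=\max(h_j,h_j')\le2\max(s_j,s_j')$. Call an item *early* if its scale exceeds $h$. The early items have the same anchors, representations and turns in both runs.

During the turn of a later item $i$, its nominal position is a martingale. Slack is concave, so its expected slack stays at most $2h_i$. By (1), each pivot of this turn moves expected total mass at most $4(L+1)h_i$. By (8), all later turns together move expected nominal mass $O(kL\nu h)$ in each run.

For early non-anchors, $|y_i-y_i'|\le2|\hat y_i-\hat y_i'|$, and the right side is due only to later turns. For later non-anchors, (9) gives $|y_i|\le|\hat y_i|+2\eta h_i$ in each run. Passing to the anchors costs at most a further factor $O(L)$. Thus $\mathbb E\|y-y'\|_1\le\mathrm{poly}\cdot h$.

By Lemma 1, the labels differ with probability $O(\delta/(\eta\max(s_j,s_j')))$. This case therefore contributes $\mathrm{poly}\cdot\delta$. □

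We can now prove our main result.

**Theorem 1 (Lipschitz Carathéodory Rounding).** *There is an absolute constant $c$ such that, for every $n$ and all columns $a_1,\dots,a_n\in\{-Q,\dots,Q\}^k$, there is a rounding with stretch at most $(2kQ)^c$ that leaves at most $3k$ fractional items.*

*Proof.* Apply Lemma 2 separately to each set of items with a common column. This has stretch $O(1)$ and leaves at most $N=104(2Q+1)^k$ fractional items. Since $\log N$ is polynomial in $k$ and $Q$, so are the stretch and the thinness $\nu$ in Lemma 4. Apply that lemma, and then Lemma 6, with independent seeds. □

*Remark.* For $0<\epsilon\le1$, taking $L=k(2kQ^2)^{1/\epsilon}$ in Lemmas 5 and 6 gives $(2+\epsilon)k$ fractional items and stretch $(2kQ)^{O(1/\epsilon)}$.

**Theorem 2 (Robust, Fair and Nearly Deterministic).** *For any $k$ groups, there is a conversion with stretch $(2k)^{O(1)}$ whose output $\tilde f$ randomizes on at most $3k$ points and satisfies $\mathbb E\tilde f(x)=f(x)$ for all $x$. Hence every $K$-robust learner yields a $(2k)^{O(1)}(K+1)$-robust learner that has the same selection rates and expected accuracy, and randomizes on at most $3k$ points.*

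*Proof.* Let the items be the points of $\mathcal X$, with their membership vectors as columns. Put $u_x=\mathcal P(x)f(x)$ and $v_x=\mathcal P(x)(1-f(x))$. Then
$$\|z-z'\|_1\le2\,TV(\mathcal P,\mathcal P')+2\,\mathrm{Churn}_{\mathcal P}(f,f').$$
Apply Theorem 1 and output the final rates. At points of zero mass, output $\mathbf 1[\theta<f(x)]$. Inequality (2) holds whatever rates are assigned to items of zero mass. It bounds the churn of the outputs by $\|\mathcal R(z)-\mathcal R(z')\|_1$. □

Appendix A constructs robust learners to which these results apply. They give the following corollaries, for $0<\epsilon\le\frac14$.

**Corollary 1 (Exact DP).** *Suppose the groups partition $\mathcal X$. There is an $O(1/\epsilon)$-robust learner that is exactly DP-fair, randomizes on at most three points per group, and has expected accuracy within $\epsilon$ of the Fair BOC. The implied constant is absolute. Every $K$-robust learner with this accuracy has $K\ge1/(8\epsilon)$.*

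**Corollary 2 (Overlapping Groups).** *For any $k$ groups and $0<\gamma\le1$, there is a $(2k/\epsilon\gamma)^{O(1)}$-robust learner that randomizes on at most $3k+3$ points. It satisfies $\mathcal P(G)|\mathrm r_G-\mathrm r_{\mathcal X}|\le\gamma$ for every $G$. Its expected accuracy is at least that of the best exactly DP-fair classifier, minus $\epsilon$.*

## 4. Comparison with Previous Work

The closest work in fair learning is OFL, together with Konstantinov & Lampert (2022) and Blum et al. (2024). Their guarantees concern accuracy and unfairness, while ours concern individual decisions. Huang & Vishnoi (2019) obtain stable fair classifiers by regularization. Cotter et al. (2019), Wu et al. (2022) and Noarov & Roth (2026) derandomize predictors while preserving their guarantees approximately. Theorem 2 preserves group rates exactly and is Lipschitz in the distribution.

The closest rounding results concern unit masses and one cardinality constraint, or several disjoint ones. The stretch $O(\log n)$ of Chen et al. (2017) was made independent of $n$ by Naor et al. (2026). It was then made constant through the work of Anari et al. (2026) and Cesari & Colomboni (2026). We use the last result in Lemma 2. Theorem 1 allows overlapping constraints and varying masses, for which we know of no earlier polynomial stretch bound.

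Gupta et al. (2022) maintain a basic solution under insertions and deletions of whole vectors, with amortized recourse $O(k\log n)$. They allow real columns and adaptive updates, but their bound does not shrink with the size of the perturbation. Claim 2 shows that basic solutions admit no polynomial bound of that kind.

Several of our ingredients are known.

- Pivoting goes back to Carathéodory and to Beck & Fiala (1981). Its unbiased form is the cube method (Deville & Tillé, 2004).
- Doubling follows the bitwise rounding of Lovász et al. (1986). The tilt resembles the Gram–Schmidt walk (Bansal et al., 2018).
- Lemma 3 is a stable form of outlier removal (Dunagan & Vempala, 2004), using random grids as in replicable learning (Impagliazzo et al., 2022).
- Lemma 5 adapts the volume argument for barycentric spanners (Awerbuch & Kleinberg, 2004).
- Claim 1 uses the parametrization of Hobby & Rice (1965). Chase et al. (2024) give related topological obstructions to stable learning.
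- Appendix A uses the size-biased sampling of Lahiri (1951) and an annealing estimate from Kalai & Vempala (2006).

## 5. Conclusion

With a public seed, robust decisions and exact group constraints need only $O(k)$ randomized points. Several questions remain. Polynomial stretch requires $k+\Omega(k/\log k)$ randomized points and is attainable with $(2+\epsilon)k$, and we have not closed this gap. We have not optimized the exponent in Theorem 1. Our construction searches over $\{-Q,\dots,Q\}^k$, so we do not claim a running time polynomial in $k$. Like OFL, we work with distributions and leave sample complexity aside.

## Impact Statement

These results limit how much a change in the data can alter decisions about individuals. They do not remove chance from those decisions, since outcomes still depend on the seed. The guarantees assume that whoever shifts the data does so without using the seed.

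## References

Agarwal, S. and Deshpande, A. On the power of randomization in fair classification and representation. *FAccT*, 2022.

Anari, N., Haqi, A., and Ma, E. On rounding on the hypersimplex. arXiv:2606.00996, 2026.

Anonymous. Optimal fair learning robust to adversarial distribution shift. Manuscript submitted to ICML, n.d.

Awerbuch, B. and Kleinberg, R. Adaptive routing with end-to-end feedback. *STOC*, 2004.

Bansal, N., Dadush, D., Garg, S., and Lovett, S. The Gram–Schmidt walk: A cure for the Banaszczyk blues. *STOC*, 2018.

Beck, J. and Fiala, T. "Integer-making" theorems. *Discrete Applied Mathematics*, 1981.

Blum, A., Okoroafor, P., Saha, A., and Stangl, K. On the vulnerability of fairness constrained learning to malicious noise. *AISTATS*, 2024.

Cesari, T. and Colomboni, R. Sharp normalized covariance bounds and constant-stretch correlated sampling on the hypersimplex. arXiv:2607.13990, 2026.

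Chase, Z., Chornomaz, B., Moran, S., and Yehudayoff, A. Local Borsuk–Ulam, stability, and replicability. *STOC*, 2024.

Chen, S., Di Castro, D., Karnin, Z., Lewin-Eytan, L., Naor, J., and Schwartz, R. Correlated rounding of multiple uniform matroids and multi-label classification. *ICALP*, 2017.

Cotter, A., Gupta, M., and Narasimhan, H. On making stochastic classifiers deterministic. *NeurIPS*, 2019.

Deville, J.-C. and Tillé, Y. Efficient balanced sampling: The cube method. *Biometrika*, 2004.

Dunagan, J. and Vempala, S. Optimal outlier removal in high-dimensional spaces. *JCSS*, 2004.

Gupta, A., Gurunathan, V., Krishnaswamy, R., Kumar, A., and Singla, S. Online discrepancy with recourse for vectors and graphs. *SODA*, 2022.

Hobby, C. and Rice, J. A moment problem in $L_1$ approximation. *Proc. AMS*, 1965.

Huang, L. and Vishnoi, N. Stable and fair classification. *ICML*, 2019.

Impagliazzo, R., Lei, R., Pitassi, T., and Sorrell, J. Reproducibility in learning. *STOC*, 2022.

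Kalai, A. and Vempala, S. Simulated annealing for convex optimization. *Mathematics of Operations Research*, 2006.

Konstantinov, N. and Lampert, C. On the impossibility of fairness-aware learning from corrupted data. *PMLR* 171, 2022.

Lahiri, D. B. A method of sample selection providing unbiased ratio estimates. *Bull. Int. Statist. Inst.*, 1951.

Lovász, L., Spencer, J., and Vesztergombi, K. Discrepancy of set-systems and matrices. *European J. Combinatorics*, 1986.

Naor, J., Raju, N., Shetty, A., Srinivasan, A., Valieva, R., and Wajc, D. Dimension-free correlated sampling for the hypersimplex. *ITCS*, 2026.

Noarov, G. and Roth, A. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.

Wu, J., Chen, Y., and Liu, Y. Metric-fair classifier derandomization. *ICML*, 2022.

## A. Missing Results from Section 3

### A.1. Proof of Lemma 2

We must preserve $S=\sum_iu_i$. First suppose that all rates are at most $\frac23$. If $S=0$, do nothing.

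**Construction:** Put $\tau=\langle S\rangle/50\in[S/50,S/25)$, and define
$$c_i=\min\big(p_i,\max(\tau,\tfrac32u_i)\big),\qquad q_i=\frac{3u_i}{2c_i}\in[0,1].$$
Put the items with $c_i>0$ into bins according to their scales $\gamma_i=\langle c_i\rangle$ in base $\frac54$. A *trial* applies Fact 1 separately to the restriction of $q$ to each bin. Set $w_i=c_i$ for selected items and $w_i=0$ for the rest, and let $W=\sum w_i$. Then $\mathbb Ew_i=\frac32u_i$.

We claim that $S\le W\le3S$ always. If $q_i<1$, then $c_i\le\tau$. So the number selected from a bin can differ from its mean only if the bin has scale at most $5\tau/4$, and then by less than 1. These scales sum to at most $25\tau/4\le S/4$. Since $\sum q_i\gamma_i\in[\frac32S,\frac{15}8S]$, the scales of the selected items sum to a number in $[\frac54S,\frac{17}8S]$. The claim follows from $\frac45\gamma_i\le c_i\le\gamma_i$.

Run independent trials, accepting each with probability $W/(3S)$, until one is accepted. A trial succeeds with overall probability $\frac12$. Arrange arcs of the accepted lengths $w_i$ around a circle, in index order. Starting at a uniform point, cover length $S$. The new accepted mass of $i$ is the covered length of its arc.

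**Correctness:** The total is $S$, and the covered length is at most $c_i\le p_i$. Acceptance reweights the law of a trial by $2W/(3S)$. So the expected covered length of $i$ is
$$\mathbb E\Big[\frac{2W}{3S}\cdot\frac{Sw_i}W\Big]=u_i.$$
At most two arcs are partly covered. A fully covered item is fractional only if $c_i<p_i$, which forces $c_i\ge\tau$. There are at most $S/\tau\le50$ such items. Thus at most 52 items remain fractional.

**Stretch:** Let item $j$ change by $\delta$, and put $\bar S=\max(S,S')$. Both moves have norm at most $2\bar S$, so events of probability $O(\delta/\bar S)$ cost $O(\delta)$. We may therefore assume that $S,S'>0$ and $\tau=\tau'$. Then
$$|c_j-c_j'|\le\tfrac32\delta,\qquad\max(c_j,c_j')|q_j-q_j'|\le3\delta.$$

If $j$ stays in its bin, Fact 1 gives $\mathbb E\|w-w'\|_1=O(\delta)$ in each trial. It changes bins with probability $O(\delta/\max(c_j,c_j'))$, at expected cost $O(\max(c_j,c_j'))$. So $\mathbb E\|w-w'\|_1=O(\delta)$ overall. Summing over the geometric number of trials, the runs accept different trials with probability $O(\delta/\bar S)$. On the event that they accept the same trial, $\|w-w'\|_1$ contributes $O(\delta)$ in expectation.

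Choose the starting point as the earliest arrival in the region $\{(i,x):0\le x<w_i\}$ of a shared unit-rate Poisson process. This point is uniform, and it differs between the runs with probability at most $\|w-w'\|_1/\bar S$. From a common start, the arcs are filled greedily in the same order. The covered lengths then differ by at most $2\|w-w'\|_1+|S-S'|$ in total.

**General rates:** Draw a uniform threshold in $[\frac13,\frac23]$. Apply the construction to the items whose rates are at most the threshold. Apply it to the others with $u$ and $v$ exchanged. In each application, treat absent items as having mass zero. Item $j$ changes sides with probability at most $3|f_j-f_j'|$, at expected cost $O(\max(p_j,p_j'))$. By (2), this contributes $O(\delta)$. □

### A.2. Proof of Corollary 1

Write $p_x=\mathcal P(x)$, $c_x=p_x(2\mathcal S(x)-1)$ and $\alpha=TV(\mathcal P,\mathcal P')$. The accuracy of $f$ is $\Pr[Y=0]+\sum c_xf(x)$. Both $\|p-p'\|_1$ and $\|c-c'\|_1$ are at most $2\alpha$.

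**Choosing the common rate:** Let $V(r)$ be the maximum of $\sum c_xf(x)$ over classifiers with all selection rates equal to $r$. By duality,
$$V(r)=\sum_G\min_{|\lambda|\le1}\sum_{x\in G}\big((c_x-\lambda p_x)_++\lambda rp_x\big).$$
So $V$ is concave and Lipschitz in $r$, and the shift changes it by at most $6\alpha$ uniformly. Let $\pi$ be the density on $[0,1]$ proportional to $e^{V/\epsilon}$, and let $\bar r$ be its mean. The shift changes $\pi$ by a factor within $e^{\pm12\alpha/\epsilon}$, so it changes $\bar r$ by at most $12\alpha/\epsilon$.

Let $r^*$ maximize $V$. Concavity and integration by parts give
$$V(r^*)-V(\bar r)\le\int_0^1\frac{dV}{dr}\,(r^*-r)\,\pi\,dr=\epsilon\int_0^1\frac{d\pi}{dr}\,(r^*-r)\,dr\le\epsilon.$$

**Choosing the classifier:** For $x\in G$, let $u_x$ be $(c_x-\lambda_Gp_x)/\epsilon$, clipped to $[0,p_x]$. Choose $\lambda_G\in[-2,1]$ so that $\sum_{x\in G}u_x=\bar r\,\mathcal P(G)$. The resulting classifier maximizes $\sum(c_xf(x)-\frac\epsilon2p_xf(x)^2)$ subject to these rates. It therefore loses at most $\epsilon/2$ more in accuracy.

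With the multipliers fixed, the shift changes $u$ by $O(\alpha/\epsilon)$ in $\ell_1$. Readjusting $\lambda_G$ moves all coordinates in $G$ in the same direction, so its cost equals the mismatch in the group total. These mismatches sum to $O(\alpha/\epsilon)$. Now apply Theorem 1 with $k=Q=1$ within each group, and rescale $\epsilon$.

**Lower bound:** Take Example 1 with scores $\frac12\pm2\epsilon$, at distance $4\epsilon$. The accuracy requirement forces expected acceptance rates of at least $\frac34$ and at most $\frac14$, respectively. The expected churn is thus at least $\frac12$. □

### A.3. Proof of Corollary 2

Keep the notation above. Put $g_x=(\mathbf 1[x\in G]-\mathcal P(G))_G$ and $\Gamma(f)=\sum p_xf(x)g_x$, so that $\Gamma_G=\mathcal P(G)(\mathrm r_G-\mathrm r_{\mathcal X})$. Choose $f$ to maximize
$$\sum_x\big(c_xf(x)-\tfrac\epsilon2p_xf(x)^2\big)-\|\Gamma(f)\|_2^2/\gamma^2.$$
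Comparison with $f\equiv0$ gives $\|\Gamma\|_2\le\gamma$. Comparison with the best DP-fair classifier bounds the loss in accuracy by $\epsilon/2$.

For $\lambda\in\mathbb R^k$, let $u_x(\lambda)$ be $(c_x-p_x\langle\lambda,g_x\rangle)/\epsilon$, clipped to $[0,p_x]$. The optimality conditions give $p_xf(x)=u_x(\lambda)$ at $\lambda=2\Gamma/\gamma^2$. This $\lambda$ has norm at most $2/\gamma$ and is a zero of
$$\Psi(\lambda)=\tfrac{\gamma^2}2\lambda-\sum_xu_x(\lambda)g_x.$$
The map $\Psi$ is strongly monotone with modulus $\gamma^2/2$. On the ball of radius $2/\gamma$, the shift changes both $\Psi$ and $u(\cdot)$ by at most $(2k/\epsilon\gamma)^{O(1)}\alpha$. Also $\|u(\lambda)-u(\lambda')\|_1\le\sqrt k\,\|\lambda-\lambda'\|_2/\epsilon$. Hence the zero of $\Psi$, and with it the state, moves by at most $(2k/\epsilon\gamma)^{O(1)}\alpha$. Apply Theorem 2 with $\mathcal X$ as an extra group. □

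## B. Equal Opportunity, Predictive Equality and Equalized Odds

These notions depend on the labels. When scores lie on a grid, Theorem 1 preserves all of them at once.

**Theorem 3 (Preserving Confusion Matrices).** *Fix $k$ groups, and consider distributions whose scores are multiples of $1/Q$. On these there is a conversion with stretch $(2kQ)^{O(1)}$ that satisfies $\mathbb E\tilde f=f$, randomizes on at most $6k$ points, and preserves the confusion matrix of every group with probability one.*

*Proof.* Use items $(x,q)$ for $q\in\{0,\dots,Q\}$, with columns $(\mathbf 1[x\in G],\,q\,\mathbf 1[x\in G])_G\in\mathbb Z^{2k}$. Place the accepted and rejected mass of $x$ on the item $(x,Q\mathcal S(x))$. The constraints fix each group's accepted mass and accepted positive mass, and hence its confusion matrix.

Suppose the score of $x$ differs between $\mathcal P$ and $\mathcal P'$. It then differs by at least $1/Q$. Applying (2) to the two label masses gives
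$$\mathcal P(x)+\mathcal P'(x)\le2Q\sum_{y\in\{0,1\}}|\mathcal P(x,y)-\mathcal P'(x,y)|.$$
Such points therefore contribute at most $4Q\cdot TV(\mathcal P,\mathcal P')$ to the distance between the states. The other points contribute as in the proof of Theorem 2. Apply Theorem 1 with $2k$ constraints, and read off $\tilde f$ as in that proof. □
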